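# Interactive Private Learning in Multi-Server Architectures without an Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems for differentially private learning often replace the trusted curator by several servers, some of which may collude. With an honest majority, the servers can emulate the curator. Without one, lower bounds for learning were known only under restrictions on interaction. We remove these restrictions. If privacy must hold against an unbounded coalition of half of the servers and the other users, then every protocol can be simulated with polynomially many statistical queries, regardless of its rounds and communication. For $k$ servers of which $t\ge k/2$ may collude, we determine the sample complexity of selection and parity learning up to logarithmic factors. With two servers, parities on $b$ bits need $\tilde\Theta(2^{b/2}/\varepsilon)$ users, whereas a curator needs $O(b/\varepsilon)$. The simulation extends to hierarchical networks and, after padding the data distribution, to robust trust graphs and fully interactive shuffle protocols with a corrupt majority. The main tool is a hybrid inequality whose terms are all evaluated at one reference distribution.

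## 1 Introduction

The power of differentially private (DP) learning depends on who is trusted. A trusted curator can learn any finite class from a number of samples logarithmic in its size. In the local model, where users trust nobody, learning is equivalent to statistical query (SQ) learning, and parities require exponentially many samples (Kearns, 1998; Kasiviswanathan et al., 2011).

A common compromise is to split each user's data among several servers (Corrigan-Gibbs and Boneh, 2017). In the multi-server model (Steinke, 2020), a user keeps her privacy as long as one server is honest. Robust trust graphs (Ghazi et al., 2024) generalize this model by giving each user her own helpers and her own collusion threshold. With a few servers, sums can be computed almost as accurately as by a curator.

Learning is less well understood. Cheu and Yan (2023) proved exponential separations from the central model for non-interactive multi-server protocols. They concluded that matching the curator requires interaction, computational assumptions, or both. This leaves open whether interaction alone is enough and, more generally, what interactive protocols can learn.

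Two standard methods fail on this question. The first merges the participants into two parties and applies a two-party lower bound. With i.i.d. data, one merged party holds half of the sample and can run the central algorithm alone. The second changes the users' distribution one user at a time. Halfway through this process, the protocol may have detected the signal and concentrated its remaining privacy budget on it.

We prove a hybrid inequality that avoids the intermediate distributions. It bounds the effect of changing all users by the effects of changing a single user while everyone else keeps the reference distribution.

**Contributions:**

- **Structurally**, we prove this inequality for arbitrary protocols, in total variation and in Hellinger distance. It needs only a combinatorial condition on the sets of honest parties.
- **Algorithmically**, we give an SQ algorithm, Anchor-SQ, that simulates any private protocol satisfying the condition. For testing a known distribution against a family of alternatives, we also replace any $n$-user protocol by a non-interactive local protocol with $O(n^2)$ users.
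- **Quantitatively**, we show that selecting among $d$ candidates to accuracy $\alpha$, with $t\ge k/2$ of $k$ servers colluding, requires
$$\tilde\Theta\left(\frac1{\alpha^2}+\min\left\{\frac{1}{\alpha\varepsilon}\sqrt{\frac{dk}{k-t}},\ \frac{d}{\alpha^2\varepsilon^2}\right\}\right)$$
users under approximate DP. For $t<k/2$ the dependence on $d$ is logarithmic.

## 2 Related Work in Brief

**Multi-server and trust graph privacy.** Beimel et al. (2008) and Ghazi et al. (2024) study the error of private summation under collusion. McGregor et al. (2010) prove lower bounds for interactive two-party protocols, for functions such as the Hamming distance between the two databases. These results do not limit which classes are learnable from i.i.d. data. The closest work is that of Cheu and Yan (2023). Lower bounds for non-interactive protocols can hold against smaller coalitions than ours, so we do not subsume them. With interaction, an honest majority of users or servers can emulate the curator (Ben-Or et al., 1988).

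**Shuffle privacy.** Cheu and Ullman (2021) prove square-root lower bounds for selection and agnostic parity learning in the pan-private and robust shuffle models. Nissim and Yan (2022) extend them to realizable parity learning. These bounds do not cover full interaction. Indeed, two rounds of shuffling emulate the curator when a majority is honest (Beimel et al., 2020).

**Proof techniques.** Our inequality is a quantitative, many-user relative of the corners lemma of Chor and Kushilevitz (1991). Its alternation between two sides resembles the argument of Bar-Yossef et al. (2004) for the $\ell_\infty$ gap problem. For blackboard protocols, inequalities anchored at one input are due to Jayram (2009) and Braverman et al. (2016), and Duchi and Rogers (2019) apply them to local privacy. They need the transcript probability to factor over users, which fails when users share servers. We use Jayram's inequality to combine disjoint groups of parties. Our simulation uses the multiplicative weights scheme of Feldman (2017).

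To our knowledge, no earlier result rules out central-model learning rates for fully interactive protocols, even with two servers.

## 3 Anchor-SQ

We first fix the model and then describe the simulation.

### 3.1 Problem Setup

**Protocols:** Each party $v$ has an input $x_v$ and an independent random tape. Users have inputs in a finite set $\mathcal X$, and servers have no input. A protocol is a finite schedule of messages, possibly blank, each sent privately to one party or broadcast. A message is a function of its sender's input, tape and received messages. The output is the last broadcast. Tapes and messages take finitely many values, with no bound on their size or on the length of the schedule. Users may take part in every round, and public coins can be broadcast. We write $\mathrm{Out}(\mathbf P)$ for the law of the output when the inputs have the product law $\mathbf P$.

**Privacy:** For a set $A$ of parties, let $T_A$ list all broadcasts and all private messages with exactly one endpoint in $A$. A pair $(v,A)$ with $v\in A$ is *protected* if
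$$\Pr[T_A\in S\mid x]\le e^\varepsilon\Pr[T_A\in S\mid x']+\delta$$
for all $S$ and all input vectors $x,x'$ that differ only at $v$. Here $A$ is the set of honest parties. The coalition outside $A$ sees $T_A$, so the usual definitions of privacy against that coalition imply this one. Throughout, $0<\varepsilon<1$.

**Ladders:** A *ladder* is a sequence of distinct users $v_1,\dots,v_n$, with sets $A_i^-,A_i^+$ containing $v_i$, such that
$$A_i^-\cap A_j^+=\emptyset\qquad\text{whenever } i<j. \tag{1}$$
It is *protected* if all pairs $(v_i,A_i^\pm)$ are protected. Its *support* is the union of its sets. In the following two models, the set of all users forms a protected ladder.

- *The $(k,t)$-server model, with $k/2\le t<k$.* Every pair $(v,\{v\}\cup S)$ is protected, where $S$ consists of $k-t$ of the $k$ servers. Choose disjoint such sets $S^-,S^+$ and put $A_i^\pm=\{v_i\}\cup S^\pm$.
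- *The hierarchical model.* User $v$ has her own set $N_v$ of edge servers. She is protected whenever any $m_v\le|N_v|/2$ of them are honest. Number all servers, and choose a real $c_v$ strictly between the lowest $m_v$ and the highest $m_v$ servers of $N_v$. These two sets, together with $v$, serve as $A^-$ and $A^+$. Sorting the users by $c_v$ gives (1), for every attachment pattern.

**Learning tasks:** The users' inputs are i.i.d. from an unknown $Q$. Write $Q\varphi=\mathbb E_{x\sim Q}\varphi(x)$. An SQ oracle of tolerance $\tau$ answers a query $\varphi:\mathcal X\to[-1,1]$ with a number within $\tau$ of $Q\varphi$.

In *$(d,\alpha)$-selection*, $\mathcal X=\{\pm1\}^d$, and the goal is a coordinate whose mean is within $\alpha$ of the largest. In *parity learning*, an input is $(z,(-1)^{s\cdot z})$ for an unknown $s\in\{0,1\}^b$, and the goal is a hypothesis with error at most $1/4$. Both tasks require success probability $2/3$.

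For distributions $p,p'$ we use $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$ and $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. Note that $\mathrm{TV}\le H$.

**Design goal:** Given a protocol whose $n$ users form a protected ladder, sample approximately from $\mathrm{Out}(Q^n)$ using only statistical queries to $Q$.

### 3.2 Algorithm Description

Anchor-SQ maintains a reference distribution $P$ and alternates between two steps.

- **Extracting a query from the protocol.** Choose one of the $2n$ pairs $(v,A)$ of the ladder uniformly. Let $p_x$ be the law of the observation $O=(T_A,x_{-v})$ when $x_v=x$ and the other users' inputs are drawn from $P$. Put $p=\sum_xP(x)p_x$. Draw $o\sim p$ and define
$$\varphi_o(x)=\frac1{2\varepsilon}\left(\operatorname{clip}_{[e^{-\varepsilon},e^{\varepsilon}]}\frac{p_x(o)}{p(o)}-1\right)\in[-1,1]. \tag{2}$$
Let $\mathcal D_P$ be the law of this query. It does not depend on $Q$.

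- **Updating the reference.** If a sampled query separates $P$ from $Q$, move $P$ toward $Q$. If none does, run the protocol on synthetic data from $P$.

**Algorithm 1 (Anchor-SQ).** The input is an accuracy parameter $\beta\in(0,1)$.

1. Set $\tau=\min\{1,\beta/(16n\varepsilon)\}$, $J=\lfloor2\ln|\mathcal X|/\tau^2\rfloor+1$ and $r=\lceil(2/\tau)\ln(2J/\beta)\rceil$. Let $P$ be uniform.
2. Draw $r$ independent queries from $\mathcal D_P$ and ask them with tolerance $\tau$.
3. If some query $\varphi$ has an answer $a$ with $|a-P\varphi|>2\tau$, replace $P$ by the distribution proportional to $P(x)\exp(\tau\operatorname{sign}(a-P\varphi)\varphi(x))$ and return to step 2.
4. Otherwise, output a fresh sample from $\mathrm{Out}(P^n)$.

**Query overhead:** Step 2 runs at most $J$ times (Appendix B). The number of queries is therefore $\tilde O(\tau^{-3}\log|\mathcal X|)$, whatever the length of the protocol. We make no claim about running time.

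## 4 Theoretical Results

All proofs are given in the appendices.

### 4.1 For arbitrary protocols

Let $\mathbf P=\bigotimes P_v$ and $\mathbf Q=\bigotimes Q_v$. For a pair $(v,A)$, compare the law of $(T_A,x_{-v})$ under $\mathbf P$ with its law when only $P_v$ is replaced by $Q_v$. Let $\eta(v,A)$ and $h(v,A)$ be the distances $\mathrm{TV}$ and $H$ between these two laws.

**Theorem 4.1.** *The following hold for every protocol.*

*(a) If $\mathbf P$ and $\mathbf Q$ differ only at the users of a ladder, then*
$$\mathrm{TV}(\mathrm{Out}(\mathbf P),\mathrm{Out}(\mathbf Q))\le\sum_i\big(\eta(v_i,A_i^-)+\eta(v_i,A_i^+)\big).$$

*(b) If they differ only at the users of ladders $\mathcal L_1,\dots,\mathcal L_g$ with disjoint supports, then*
$$H^2(\mathrm{Out}(\mathbf P),\mathrm{Out}(\mathbf Q))\le12\sum_{l=1}^g\Big(\sum_{i\in\mathcal L_l}\big(h(v_i,A_i^-)+h(v_i,A_i^+)\big)\Big)^2.$$

*Proof.* See Appendix A.

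**Remark 4.2.** The theorem does not assume privacy. In each term on the right, all users but one follow $\mathbf P$. Privacy will show that a single user reveals little about most alternatives.

### 4.2 For general learning and testing tasks

**Theorem 4.3.** *Suppose that the $n$ users form a protected ladder.*

*(a) For every $Q$, the output law of Anchor-SQ is within total variation $\beta+4n\delta$ of $\mathrm{Out}(Q^n)$.*

*(b) Let $\delta\le1/(24n)$. Suppose that the protocol distinguishes a known $P$ from every member of a family $\mathcal Q$ with probability $2/3$. Then a non-interactive, public-coin, $(\varepsilon,0)$-locally private protocol does so with $O(n^2)$ users.*

*Proof.* See Appendix B.

**Remark 4.4.**

- Conversely, $m$ queries of tolerance $\tau$ can be answered locally with $\tilde O(m/(\varepsilon\tau)^2)$ users (Kasiviswanathan et al., 2011), and a local protocol protects every pair. Thus, for $\delta=o(1/n)$ and inputs of polynomial length, learning with polynomially many users in either model of Section 3.1 is equivalent to SQ learning with polynomial query complexity and inverse polynomial tolerance.
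- The exponent 2 in (b) is optimal. By Appendix C, detecting one constantly biased coordinate among $d$ takes $\tilde O(\sqrt d/\varepsilon)$ users with two servers and $\Omega(d/\varepsilon^2)$ users locally.

### 4.3 For selection and parity learning

For $k/2\le t<k$, define
$$\kappa=\frac{k}{k-t},\qquad N=\min\left\{\frac{\sqrt{\kappa d}}{\alpha\varepsilon},\ \frac{d}{\alpha^2\varepsilon^2}\right\}.$$

**Theorem 4.5.** *Consider $(d,\alpha)$-selection in the $(k,t)$-server model, with $d\ge2$ and $0<\alpha\le1/2$.*

*(a) Every protocol with $\delta\le10^{-5}/n^2$ has $n=\Omega(N)$. Every protocol with $\delta\le1/(48n)$ has $n\ge\sqrt d/(48\alpha\varepsilon)$.*

*(b) For every $\delta\in(0,1)$ there is a protocol with $n=O\big(\alpha^{-2}\log d+N\log d\,\log(3/\delta)\big)$.*

*Both statements also hold for parity learning on $b\ge3$ bits, with $d=2^b$ and $\alpha=1/2$. The lower bound holds even when $z$ is uniform.*

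*Proof.* See Appendix C.

**Remark 4.6.**

- The term $\alpha^{-2}\log d$ is the usual non-private cost. The bounds therefore match in $d,\alpha,\varepsilon,k$ and $t$, up to logarithmic factors.
- If $t<k/2$, the servers can securely run the exponential mechanism (Ben-Or et al., 1988; McSherry and Talwar, 2007). Then $O(\log d/\alpha^2+\log d/(\alpha\varepsilon))$ users suffice, so the threshold $k/2$ is exact.

### 4.4 For a corrupt majority of users

We now let users act as each other's helpers. The users are the vertices of a graph with minimum degree $\Delta$ and neighborhoods $\Gamma(v)$. Let $S^-,S^+$ be disjoint sets of servers, possibly empty. For $0<\gamma\le1/2$, call a protocol *$\gamma$-robust* if it protects every pair
$$(v,\{v\}\cup U\cup S^\pm),\qquad U\subseteq\Gamma(v),\quad|U|\ge(\tfrac12-\gamma)|\Gamma(v)|.$$
Without servers, this is robust trust graph privacy in which a $(\frac12+\gamma)$ fraction of each neighborhood may be corrupt.

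**Theorem 4.7.** *Consider a $\gamma$-robust protocol, and put $\xi=4n\delta+2ne^{-\gamma^2\Delta/2}$.*

*(a) For any known $P^\circ$, its output on i.i.d. inputs from $\gamma Q+(1-\gamma)P^\circ$ can be sampled within total variation $\beta+\xi$ by statistical queries to $Q$. The query bounds are those of Algorithm 1.*

*(b) Let $\xi\le1/12$. Then $(d,\alpha)$-selection with $d\ge2$ and $\alpha\le\gamma/2$ requires $n\ge\sqrt d/(48\alpha\varepsilon)$. Distribution-free parity learning on $b\ge3$ bits to error $\gamma/4$ requires $n\ge2^{b/2}/(24\gamma\varepsilon)$.*

*Proof.* See Appendix D.

**Remark 4.8.**

- When $\xi$ is small, part (a) turns a distribution-free PAC learner with error $\alpha$ into an SQ learner with error $O(\alpha/\gamma)$. Take $P^\circ$ to be a single example, try both of its labels, and compare the two hypotheses with two more queries.
- The theorem allows any number of calls to a trusted aggregator or shuffler with public output. The parties can compute a modular sum by exchanging additive shares and broadcasting partial sums. Any coalition can simulate the messages it sees from its own summands and the total. A shuffle is a sum of histograms.

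## 5 Conclusion

Without an honest majority, interaction does not take multi-server private learning beyond statistical queries. For selection and parities, a constant number of servers reduces the local model's privacy cost to its square root and no further.

The lower bounds concern unbounded adversaries. This restriction is necessary if oblivious transfer exists (Goldreich et al., 1987). We leave open the exact logarithmic factors, the optimal selection rate for $\delta=0$, and trust structures that have neither a ladder nor an honest majority.

## Appendix A. Proof of Theorem 4.1

Both sides of each inequality are continuous in the input laws. We may therefore assume that $P_v$ and $Q_v$ have full support for all ladder users.

Let $\omega_v$ consist of the input and tape of party $v$. Expectations and $L^2$ norms in this appendix refer to the product law of $\omega$ under $\mathbf P$. For $v\in A$, define
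$$E_{v,A}f=\mathbb E[f\mid T_A,x_{-v},\omega_{A^c}].$$
For a ladder, let $q_i=Q_{v_i}(x_{v_i})/P_{v_i}(x_{v_i})$ and
$$E_i^\pm=E_{v_i,A_i^\pm},\qquad L_i^\pm=E_i^\pm q_i,\qquad M_if=E_i^-(q_iE_i^+f).$$
The operator $M_i$ preserves nonnegativity and satisfies
$$M_i1=L_i^-,\qquad\mathbb E[M_if]=\mathbb E[L_i^+f]. \tag{3}$$
Abbreviate $\eta_i^\pm=\eta(v_i,A_i^\pm)$ and $h_i^\pm=h(v_i,A_i^\pm)$.

### A.1 Key Lemmas

The proofs are in Appendix E. For a partition of the parties into blocks, the *cross transcript* lists all broadcasts and all messages between different blocks.

**Lemma A.1.** *The set of $\omega$ that produce a given cross transcript is a product set over the blocks.*

**Lemma A.2.** *If $A\cap B=\emptyset$, then $E_{v,A}$ and $E_{u,B}$ commute. Moreover,*
$$\mathbb E\min\{1,L_i^\pm\}=1-\eta_i^\pm,\qquad\Big\|\sqrt{L_i^\pm}-1\Big\|=h_i^\pm.$$

**Lemma A.3.** *Let $G_i=M_i\cdots M_11$. If $E_i^-f=f$ for every $i$, then $\mathbb E[fq_1\cdots q_n]=\mathbb E[fG_n]$.*

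**Lemma A.4** (Jayram, 2009). *Let $(p_I)_{I\subseteq[g]}$ be distributions such that $p_Ip_{I'}=p_\emptyset\,p_{I\cup I'}$ pointwise for all disjoint $I,I'$. Then $H^2(p_\emptyset,p_{[g]})\le4\sum_lH^2(p_\emptyset,p_{\{l\}})$.*

### A.2 Completing the Proof of Part (a)

Put $w_i^\pm=\min\{1,1/L_i^\pm\}$ and $K_if=w_i^-M_i(w_i^+f)$. By (3), for $f\ge0$,
$$0\le K_if\le M_if,\qquad K_i1\le1,\qquad\mathbb E[K_if]\le\mathbb E[L_i^+w_i^+f]\le\mathbb Ef.$$
We have $E_i^\pm w_i^\pm=w_i^\pm$ and $w_i^-w_i^+\ge w_i^-+w_i^+-1$. Lemma A.2 then gives
$$\mathbb E[K_i1]=\mathbb E[q_iw_i^-w_i^+]\ge\mathbb E[L_i^-w_i^-]+\mathbb E[L_i^+w_i^+]-1=1-\eta_i^--\eta_i^+.$$

Let $u_0=1$ and $u_i=K_iu_{i-1}$, so that $0\le u_i\le\min\{1,G_i\}$. Since
$$1-u_i=(1-K_i1)+K_i(1-u_{i-1}),$$
induction gives $\mathbb E[1-u_n]\le\sum_i(\eta_i^-+\eta_i^+)$.

Let $f$ be the indicator of an event determined by the output. The output is broadcast, so Lemma A.3 applies. The probability of the event under $\mathbf Q$ is
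$$\mathbb E[fG_n]\ge\mathbb E[fu_n]\ge\mathbb Ef-\sum_i(\eta_i^-+\eta_i^+).$$
This holds for every event, which proves (a). ∎

### A.3 Completing the Proof of Part (b)

**One step.** Fix a position in one ladder and drop its index. Let $0\le u\le2$, and put $y=u-1$, $a=\|y\|$ and $h=h^-+h^+$. Define
$$w=\frac{Mu}{\sqrt{L^-}}=\sqrt{L^-}+z,\qquad z=\frac{My}{\sqrt{L^-}}.$$
Cauchy–Schwarz gives $(Mf)^2\le(M1)\,M(f^2)$ pointwise. Hence $w^2\le M(u^2)$. Using (3) and $|y|\le1$, it also gives
$$\|z\|\le\|\sqrt{L^+}\,y\|\le a+h^+,\qquad\text{so}\qquad\|w-1\|\le a+h. \tag{4}$$

Next we bound the mean of $w$. By (3),
$$\mathbb Ez=\mathbb E[L^+y]-\mathbb E[z(\sqrt{L^-}-1)].$$
Writing $L^+-1=2(\sqrt{L^+}-1)+(\sqrt{L^+}-1)^2$, we obtain
$$\mathbb Ez\ge\mathbb Ey-2h^+a-(h^+)^2-h^-(a+h^+).$$
Since $\mathbb E\sqrt{L^-}=1-(h^-)^2/2$, it follows that
$$1-\mathbb Ew\le1-\mathbb Eu+2ha+h^2. \tag{5}$$

Define the potential
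$$\Psi(u)=\|u-1\|^2+2(1-\mathbb Eu)=\mathbb E(u-2)^2-1.$$
By (4) and (5), $\Psi(w)\le\Psi(u)+3(2ha+h^2)$. Replacing $w$ by $\min\{w,2\}$ increases neither $\Psi$ nor the distance to $1$.

**One ladder.** Start from $u_0=1$. Obtain $u_i$ from $u_{i-1}$ by the step above with $M_i$, followed by truncation at $2$. Let $s_i=\sum_{j\le i}(h_j^-+h_j^+)$. Induction gives
$$u_i^2\le G_i,\qquad\|u_i-1\|\le s_i,\qquad\Psi(u_i)\le3s_i^2.$$

Partition the parties into the supports of the $g$ ladders and one block for the remaining parties. Let $T$ be the cross transcript. Each $A_i^-$ lies within a block, so $T$ is determined by $T_{A_i^-}$ and the inputs and tapes outside $A_i^-$. By Lemma A.3, the likelihood ratio of $T$ when this ladder alone switches to $\mathbf Q$ is $\mathbb E[G_n\mid T]$. This ratio is at least $(\mathbb E[u_n\mid T])^2$. The squared Hellinger distance between the two laws of $T$ is therefore
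$$2\Big(1-\mathbb E\sqrt{\mathbb E[G_n\mid T]}\Big)\le2(1-\mathbb Eu_n)\le\Psi(u_n)\le3s_n^2. \tag{6}$$

**Several ladders.** Let $p_I$ be the law of $T$ when the ladders in $I$ switch to $\mathbf Q$. By Lemma A.1, each value of $p_I$ is a product with one factor per block. That factor depends on $I$ only through whether the block's own ladder switches. Thus Lemma A.4 applies. Combining it with (6) proves (b), because the output is part of $T$. ∎

## Appendix B. Proof of Theorem 4.3

### B.1 Key Lemma

**Lemma B.1.** *For a protected pair, let $p_x$, $p$ and $\varphi_o$ be as in (2), with $\varphi_o=0$ if $p(o)=0$. Put $p^Q=\sum_xQ(x)p_x$. Then*
$$p^Q(o)-p(o)=2\varepsilon\,p(o)\,(Q\varphi_o-P\varphi_o)+R(o),\qquad\sum_o|R(o)|\le2\delta\|Q-P\|_1.$$

The lemma gives $\eta(v,A)\le\varepsilon\,\mathbb E_{o\sim p}|Q\varphi_o-P\varphi_o|+2\delta$. By Theorem 4.1(a),
$$\mathrm{TV}(\mathrm{Out}(P^n),\mathrm{Out}(Q^n))\le2n\varepsilon\,\mathbb E_{\varphi\sim\mathcal D_P}|Q\varphi-P\varphi|+4n\delta. \tag{7}$$
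This bound and the proof of (a) below are unchanged if parties outside the ladder have independent inputs with fixed, known laws.

### B.2 Completing the Proof

**Part (a).** At an update, the sign $\sigma$ used in step 3 satisfies $\sigma(Q\varphi-P\varphi)>\tau$. By Hoeffding's lemma, $\mathrm{KL}(Q\|P)$ changes by
$$-\sigma\tau Q\varphi+\ln P(e^{\sigma\tau\varphi})\le-\sigma\tau(Q\varphi-P\varphi)+\tau^2/2\le-\tau^2/2.$$
It starts at no more than $\ln|\mathcal X|$, so step 2 runs at most $J$ times.

Call $P$ *bad* if $\mathbb E_{\mathcal D_P}|Q\varphi-P\varphi|>4\tau$. Since $|Q\varphi-P\varphi|\le2$, a query drawn at a bad $P$ has $|Q\varphi-P\varphi|>3\tau$ with probability at least $\tau/2$. Such a query forces an update for every valid answer. Hence the algorithm stops at a bad $P$ with probability at most $Je^{-r\tau/2}\le\beta/2$.

At any other $P$, (7) bounds the error by $8n\varepsilon\tau+4n\delta\le\beta/2+4n\delta$. This proves (a).

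**Part (b).** For $Q\in\mathcal Q$, the left side of (7) is at least $1/3$. Thus $Z=|Q\varphi-P\varphi|$ has mean at least $\rho=1/(12n\varepsilon)$ under $\mathcal D_P$. We allocate users across scales in the manner of Levin (1985).

Let $\tau_\ell=2^{\ell-1}\rho$ for those $\ell\ge0$ with $\tau_\ell<2$. The pointwise bound $Z\le\tau_0+\sum_\ell\tau_\ell\mathbf 1\{Z>\tau_\ell\}$ gives $\sum_\ell2^\ell\Pr[Z>\tau_\ell]\ge1$. Therefore some $\ell$ satisfies
$$\Pr[Z>\tau_\ell]\ge2^{-\ell-1}(\ell+1)^{-2}.$$

For every $\ell$, draw $m_\ell=2^{\ell+3}(\ell+1)^2$ public queries from $\mathcal D_P$. Estimate each by randomized response on fresh users, to accuracy $\tau_\ell/2$ and with failure probability at most $2^{-\ell-3}/m_\ell$. By Hoeffding's inequality, this takes $O((\ell+1)/(\varepsilon\tau_\ell)^2)$ users per query. Reject $P$ if some estimate at scale $\ell$ differs from $P\varphi$ by more than $\tau_\ell/2$.

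All estimates are accurate with probability at least $3/4$. Under $Q$, a query with $Z>\tau_\ell$ is drawn at its scale with probability at least $1-e^{-4}$. The test therefore succeeds with probability above $2/3$. Its number of users is
$$O\Big(\frac1{\varepsilon^2\rho^2}\sum_\ell(\ell+1)^32^{-\ell}\Big)=O(n^2).\qquad∎$$

## Appendix C. Proof of Theorem 4.5

### C.1 Key Lemma

**Lemma C.1.** *Let $\psi_1,\dots,\psi_d:\mathcal X\to\{\pm1\}$ be orthonormal with mean zero under $P$. Let $Q_j=(1+\lambda\psi_j)P$ with $0<\lambda\le1$. For a protected pair, let $\eta_j,h_j$ be the distances of Section 4.1 for the replacement of $P$ by $Q_j$. Then*
$$\frac1d\sum_j\eta_j\le\frac{\varepsilon\lambda}{\sqrt d}+2\delta,\qquad\frac1d\sum_jh_j^2\le12\lambda^2\Big(\frac{\varepsilon^2}d+\delta\Big).$$

### C.2 Completing the Proof

**Hard instances.** For selection, let $P$ be uniform, $\psi_j(x)=x_j$ and $\lambda=2\alpha$. The only correct answer under $Q_j$ is $j$.

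For parities, let $P$ be uniform on pairs $(z,y)$, and let $\psi_s(z,y)=y(-1)^{s\cdot z}$ and $\lambda=1$. By Parseval's identity, a hypothesis has error at most $1/4$ for at most four parities.

In both cases, each output is correct for at most half of the alternatives. Success probability $2/3$ therefore implies
$$\frac1d\sum_j\mathrm{TV}(\mathrm{Out}(P^n),\mathrm{Out}(Q_j^n))\ge\frac16. \tag{8}$$

**Lower bounds.** Theorem 4.1(a) and Lemma C.1 give $1/6\le4n\alpha\varepsilon/\sqrt d+4n\delta$. This proves the second claim of (a).

For the first claim, let $g=\min\{n,\lfloor\kappa/2\rfloor\}$, so that $g\ge\min\{n,\kappa/4\}$. Split the users into $g$ groups of sizes $n_l\le2n/g$. Assign to each group two sets of $k-t$ servers, with all $2g$ sets disjoint. This gives $g$ protected ladders with disjoint supports. By (8), Theorem 4.1(b), Cauchy–Schwarz and Lemma C.1,
$$\frac1{36}\le12\sum_l(2n_l)^2\cdot12\lambda^2\Big(\frac{\varepsilon^2}d+\delta\Big)\le1152\,\lambda^2\,\frac{n^2}g\Big(\frac{\varepsilon^2}d+\delta\Big).$$
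If $\delta\le10^{-5}/n^2$, the term containing $\delta$ is below $1/72$. Hence $n^2/g=\Omega(d/(\alpha\varepsilon)^2)$, and so $n=\Omega(N)$. For a local protocol, the same calculation applies with $g=n$ singleton ladders.

**Upper bounds.** It suffices to estimate every coordinate mean to within $\alpha/2$. Splitting the users among the coordinates and using randomized response achieves this with $O(d\log d/(\alpha\varepsilon)^2)$ users.

The other term of $N$ comes from the standard combination of secret sharing and server noise (see Steinke, 2020). Put $\sigma=3\sqrt{d\ln(3/\delta)}/\varepsilon$ and $r=\lceil\kappa\ln(2/\delta)\rceil$.

1. Each user sends uniform additive shares of her input, modulo $4n+1$, to the $k$ servers.
2. Public coins select $r$ servers uniformly with replacement. For each selection, that server draws an independent $\mathcal N(0,\sigma^2I_d)$ vector, rounded to integers and reduced modulo $4n+1$.
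3. Each server broadcasts the sum of its shares and noise. The total is decoded in $[-2n,2n]^d$ and divided by $n$.

For privacy, fix a user $v$ and $k-t$ honest servers. With probability at least $1-\delta/2$, one of them is selected. Let $\zeta$ be one of its noise vectors, and condition on the selections, the other noise and the other users' shares. The shares of $v$, with $\zeta$ added to that server's share, are uniform subject to their sum $x_v+\zeta$. So $T_A$ is a post-processing of $x_v+\mathcal N(0,\sigma^2I_d)$.

The Gaussian mechanism with $\ell_2$-sensitivity $D$ is $(\varepsilon,\delta')$-DP when $\sigma>D\sqrt{2\ln(1.25/\delta')}/\varepsilon$ (Dwork and Roth, 2014, Theorem A.1). Taking $D=2\sqrt d$ and $\delta'=\delta/2$ proves privacy.

For accuracy, rounding preserves symmetry and at most doubles absolute values. Each coordinate of the total noise is thus subgaussian with parameter $2\sigma\sqrt r$. For $n\ge C(\alpha^{-2}\log d+\alpha^{-1}\sigma\sqrt{r\log d})$, the sampling error and the noise each contribute at most $\alpha/4$ to every estimate, with probability at least $2/3$. On this event no wraparound occurs. This proves (b) for selection.

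For parities, apply selection with $\alpha=1/2$ to the vector $(\psi_s(z,y))_s$. The true parity has mean $1$, and a parity with mean at least $1/2$ has error at most $1/4$. ∎

## Appendix D. Proof of Theorem 4.7

Independently mark each user as *active* with probability $\gamma$, and as $-$ or $+$ with probability $(1-\gamma)/2$ each. Give active users inputs from $Q$ and all others inputs from $P^\circ$. The inputs are then i.i.d. from $\gamma Q+(1-\gamma)P^\circ$.

Let $U_v^\pm$ be the set of neighbors of $v$ marked $\pm$. By Hoeffding's inequality, all these sets have size at least $(\frac12-\gamma)|\Gamma(v)|$, except with probability $2ne^{-\gamma^2\Delta/2}$. In that case the active users, in any order, form a protected ladder with sets $\{v\}\cup U_v^\pm\cup S^\pm$.

For (a), draw the marks and run Anchor-SQ on this ladder, simulating the inactive users from $P^\circ$.

For (b), the expected number of active users is $\gamma n$. Apply Theorem 4.1(a) and Lemma C.1 conditionally on the marks. By convexity, the distance between the output laws for $\gamma P+(1-\gamma)P^\circ$ and $\gamma Q_j+(1-\gamma)P^\circ$, averaged over $j$, is at most
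$$2\gamma n\varepsilon\lambda/\sqrt d+\xi.$$

For selection, take $P^\circ=P$ and $\lambda=2\alpha/\gamma$. The mixtures are then the hard instances of Appendix C.

For parities, take $\lambda=1$ and let $P^\circ$ be the point mass at $(0,+1)$, which is consistent with every parity. Error $\gamma/4$ on the mixture implies error at most $1/4$ on uniform examples.

In both cases the average distance is at least $1/6$, as in (8). The stated bounds follow from $\xi\le1/12$. ∎

## Appendix E. Deferred Proofs of Lemmas

### E.1 Proof of Lemma A.1

Fix a value of the cross transcript. For a block $W$, let $R_W$ contain those $\omega_W$ for which the block, given the listed incoming messages, produces the listed outgoing messages. Any $\omega$ that produces the transcript lies in $\prod_WR_W$. The converse follows by induction along the schedule. ∎

### E.2 Proof of Lemma A.2

Let $C$ be the complement of $A\cup B$. Divide the sample space into cells by fixing the cross transcript of $(A,B,C)$, the value of $\omega_C$, and all inputs except $x_u$ and $x_v$. By Lemma A.1, each cell has the form $R_A\times R_B\times\{\omega_C\}$. Its conditional law is a product law.

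The data $(T_A,x_{-v},\omega_B,\omega_C)$ determine the cell, since they suffice to simulate all parties outside $A$. Conversely, the cell and $\omega_B$ determine these data. So within each cell, $E_{v,A}$ averages over $\omega_A$ with $\omega_B$ fixed. Likewise, $E_{u,B}$ averages over $\omega_B$ with $\omega_A$ fixed. These two averages commute.

For the second claim, let $O=(T_A,x_{-v})$. Each event $\{O=o\}$ is a product set over $A$ and $A^c$. Thus $E_{v,A}q=\mathbb E[q\mid O]$ for $q=Q_v(x_v)/P_v(x_v)$. This is the likelihood ratio between the two laws that define $\eta(v,A)$ and $h(v,A)$, and both identities follow. ∎

### E.3 Proof of Lemma A.3

We show by induction that
$$G_j=E_j^-\cdots E_1^-(q_1\cdots q_j).$$
For $i<j$, the operator $E_i^-$ commutes with $E_j^+$ by (1) and Lemma A.2. It also commutes with multiplication by $q_j$, because it conditions on $x_{v_j}$. Hence
$$G_j=E_j^-\Big(q_jE_j^+E_{j-1}^-\cdots E_1^-(q_1\cdots q_{j-1})\Big)=E_j^-\cdots E_1^-\Big(q_jE_j^+(q_1\cdots q_{j-1})\Big).$$
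The operator $E_j^+$ fixes $q_1\cdots q_{j-1}$, which completes the induction. Finally, each $E_i^-$ is self-adjoint and fixes $f$, so these operators can be removed one at a time from $\mathbb E[fG_n]$. ∎

### E.4 Proof of Lemma A.4

We include Jayram's argument for completeness. The hypothesis gives $H(p_\emptyset,p_{I\cup I'})=H(p_I,p_{I'})$ for disjoint $I,I'$.

Start with the singletons, and add empty sets until the number $m$ of sets is a power of two. For disjoint sets $I_1,\dots,I_m$, put $y_a=\sqrt{p_{I_a}}-\sqrt{p_\emptyset}$. Then
$$\sum_{a<a'}\|y_a-y_{a'}\|_2^2\le m\sum_a\|y_a\|_2^2.$$
A uniform perfect matching contains each pair with probability $1/(m-1)$. We can therefore merge the sets in pairs while multiplying $\sum_aH^2(p_\emptyset,p_{I_a})$ by at most $m/(m-1)$. Repeating until one set remains costs a factor of at most $\prod_{\ell\ge1}(1-2^{-\ell})^{-1}\le4$. ∎

### E.5 Proof of Lemma B.1

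Privacy holds for every fixed $x_{-v}$, so $p_x(S)\le e^\varepsilon p_{x'}(S)+\delta$ for all $x,x',S$. Averaging over either argument gives
$$\sum_o(p_x(o)-e^\varepsilon p(o))_+\le\delta,\qquad\sum_o(e^{-\varepsilon}p(o)-p_x(o))_+\le\delta.$$
By (2), $p_x(o)=p(o)(1+2\varepsilon\varphi_o(x))+R_x(o)$ with $\sum_o|R_x(o)|\le2\delta$. Multiply by $Q(x)-P(x)$ and sum over $x$. ∎

### E.6 Proof of Lemma C.1

Let $c_j(o)=P(\psi_j\varphi_o)$, so that $Q_j\varphi_o-P\varphi_o=\lambda c_j(o)$. Bessel's inequality gives $\sum_jc_j(o)^2\le1$. The first bound follows from Lemma B.1 and Cauchy–Schwarz.

For the second, let $L_j=p^{Q_j}/p$. Lemma B.1 gives
$$L_j-1=2\varepsilon\lambda c_j+e_j,\qquad\mathbb E_p|e_j|\le2\delta\lambda.$$
Since $L_j$ is a conditional expectation of $1+\lambda\psi_j$, we have $|L_j-1|\le\lambda$. Thus $|e_j|\le3\lambda$ and $\mathbb E_pe_j^2\le6\delta\lambda^2$. It follows that
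$$h_j^2\le\mathbb E_p(L_j-1)^2\le8\varepsilon^2\lambda^2\,\mathbb E_pc_j^2+12\delta\lambda^2.$$
Averaging over $j$ gives the claim. ∎
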